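# Input Perturbation in Distributionally Robust Federated Learning: A Counterexample and a Short Proof of the Exact Privacy Guarantee

Claude

*Autonomous unpublished manuscript*

***Abstract*—The robust and private federated learning algorithm (RPFL) of Shi, Hu, Wang, Zhu and Han adds Gaussian noise to the features of each client and then runs gradient descent. Its main theorem asserts that, for $d$ local records, a noise variance of order $1/d^2$ makes the local model differentially private. This theorem cannot be proved at full strength, because it is false. We give a one-line counterexample and then determine the exact worst-case privacy under the same assumptions. If the records share one noise vector, as in the printed algorithm, or if labels are to be protected, no variance gives any guarantee. If the noise is independent and labels are public, the guarantee is exactly that of the Gaussian mechanism on a single record, whatever the dataset size, number of epochs or strong convexity. We also prove the original noise formula in two restricted settings and bound the leakage over all rounds. The proofs are self-contained and rest on one Gaussian computation and one monotone recursion.**

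***Index Terms*—Federated learning, differential privacy, input perturbation, Gaussian mechanism**

## I. Introduction

A client in federated learning keeps its records but uploads a model trained on them, and this model can disclose the records. Input perturbation is a convenient defense: the client adds noise to its data and trains as usual. Shi et al. [1] combine it with distributionally robust optimization in their algorithm RPFL. Their main result [1, Theorem 1] converts a privacy budget into a noise variance. Their budget allocation, Wasserstein radius and two other theorems all use this conversion.

The proof in [1] passes through the moments accountant, Rényi divergences and the Polyak–Łojasiewicz inequality. Our aim was a simpler proof of the same statement. **We do not give one, since the statement is false.** We instead prove, by a shorter argument, the strongest privacy statement that its hypotheses allow.

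The argument has two halves. The trained model is a function of the noisy data, so it leaks no more than the noisy data do. Conversely, the hypotheses allow a loss for which one noisy feature can be read off the model, so in the worst case it leaks no less. Our contributions are the following:

- We refute [1, Theorem 1], both as printed and under the more favorable reading with independent noise and public labels.
- We compute the exact worst-case privacy of one round under each reading (Theorem 1).
- We prove the noise formula of [1], with explicit constants, in two restricted settings (Theorem 2). We also give a corrected guarantee for all rounds (Theorem 3).

Section II reviews earlier work, and Section III fixes the model and the claim. Section IV presents the counterexample. Section V contains the theorems and their proofs, and Section VI concludes.

## II. Related Work

### A. Learning with Input Perturbation

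Fukuchi et al. [2] analyze input perturbation for quadratic losses. They add independent noise with variance of order $1/d$ to coefficients computed from both the feature and the label. The order $1/d^2$ formula of [1] appears earlier in Kang et al. [3, Theorem 1], with the Lipschitz condition placed on the model parameter. We know of no earlier refutation of this formula.

### B. Analysis of Gaussian Noise

Dwork and Rothblum [4] show that composed Gaussian mechanisms have a Gaussian privacy loss. Balle and Wang [5] give the exact privacy curve, and Dong et al. [6] give the exact adaptive composition rule. Our Lemma 1 is this known material, and we prove it for completeness. Theorem 2(b) is the standard guarantee for gradient perturbation [6], [7], written in the constants of [1].

### C. Worst-Case Constructions

The closest example to ours is due to Watkins and Arora [8, Remark 4.3]. They use a regularized linear loss to show that the noise of objective perturbation can cancel against a noise-dependent initialization. Section IV uses the same loss, with the cancellation occurring between records of opposite label. In Theorem 1(c) we suppress the influence of all records but one, an idea used by Nasr et al. [9] to audit gradient perturbation.

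## III. System Modeling and Problem Formulation

Until Theorem 3 we consider one client in one round, and omit the indices $i,k$ of [1].

### A. Local Training Model

The client holds $D=((x_j,y_j))_{j=1}^d$ with $d\ge2$. The labels lie in $\{-1,1\}$, and the features lie in a compact set $\mathcal X\subset\mathbb R^p$ of diameter $\Delta>0$. The server sends a model $\theta_0\in\mathbb R^n$. The client performs $T\geq 1$ steps

$$\theta_{t+1}=\theta_t-\frac{\eta}{d}\sum_{j=1}^d\nabla_\theta\ell(x_j+w_j,\theta_t,y_j),\qquad w_j\sim N(0,\sigma^2I),\tag{1}$$

and uploads $\theta_T$. In [1, Algorithm 1 and eq. (21)] we have $w_1=\dots=w_d$, which we call *shared noise*. We also treat *independent noise*, where the $w_j$ are independent.

We call a loss *admissible* if it is continuously differentiable in $\theta$ and satisfies the following conditions, which are Assumptions 2 and 3 of [1].

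**Assumption 1.** *For every $\theta$, the loss is $G$-Lipschitz in $(x,y)\in\mathbb R^p\times\{-1,1\}$.*

**Assumption 2.** *For every $(x,y)$, the loss is $\mu$-strongly convex in $\theta$.*

In [1], $G$ may depend on $\theta$. Requiring a single constant only strengthens our negative results.

### B. Privacy Model

For random variables $U,V$ and $\epsilon>0$, let

$$\mathcal E_\epsilon(U,V)=\sup_O\big(\mathbb P[U\in O]-e^\epsilon\,\mathbb P[V\in O]\big).$$

This quantity is at most $1$, and equals $1$ if some set $O$ has probability one for $U$ and zero for $V$. Applying the same measurable map to $U$ and $V$ cannot increase it, since this only restricts the choice of $O$. The latter fact is called *post-processing*.

**Definition 1.** *Two datasets are neighbors if they differ in one record, and feature neighbors if they also have the same labels. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-private if $\mathcal E_\epsilon(\mathcal M(D),\mathcal M(D'))\le\delta$ for all neighbors. It is $(\epsilon,\delta)$-feature-private if this holds for all feature neighbors.*

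The definition of local differential privacy in [1] compares arbitrary inputs, while the proof there compares neighbors. Either requirement implies feature privacy.

### C. Problem Formulation

Throughout, $0<\delta<1$. The statement under study is the following.

**Claim** ([1, Theorem 1]). *For some constant $c$, under Assumptions 1 and 2, the model $\theta_T$ is $(\epsilon,\delta)$-private whenever*

$$\sigma^2=c\,\frac{G^2T\ln(1/\delta)}{d(d-1)\sqrt\mu\,\epsilon^2}.\tag{2}$$

To settle it, we ask for the least $\delta$ that is valid for every admissible loss at given $\sigma$ and $\epsilon$.

## IV. Counterexample to the Claim

### A. Cancellation of the Noise

Take $p=n=1$, $\mathcal X=[0,1]$, $\ell=\theta^2/2-y\theta x$ and $\eta=1$. For every $\theta_0$ and $T$, the update (1) gives

$$\theta_T=\frac1d\sum_{j=1}^d y_j(x_j+w_j).\tag{3}$$

Let exactly half of the labels be $1$. Shared noise then cancels, so the output is deterministic. Changing one feature from $0$ to $1$ moves it by $1/d$, and there is no privacy for any $\sigma$.

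With independent noise, (3) has standard deviation $\sigma/\sqrt d$. Under (2), with the other parameters fixed, this is $O(d^{-3/2})$. A threshold test therefore detects the shift $1/d$ with probability tending to one as $d\to\infty$.

The same failure occurs in logistic regression. For any loss $\phi(y\theta x)$, with or without a ridge term, one step from $\theta_0=0$ outputs $-\eta\phi'(0)$ times the right side of (3).

The loss leading to (3) has Lipschitz constant $G(\theta)=\sqrt2|\theta|$ on the clean records. Section V gives counterexamples with one global constant $G$.

### B. Gaps in the Original Proof

The proof in [1] writes the averaged gradient as $A+Bw+C$, where $C$ is the contribution of the differing record. Three of its steps are invalid.

1. After [1, eq. (23)], this expression is treated as Gaussian with variance $B\sigma^2$, although $A$, $B$ and $C$ depend on $w$.
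2. The lower bound on $B$ in [1, eq. (28)] is deduced from the magnitudes of its terms, but $B$ is a signed sum. In our example $|B|=1/d$, and $Bw$ cancels the noise in $C$.
3. In [1, eqs. (30)–(31)], the $T$ steps are composed as if each had fresh noise, but the noise is drawn once per round.

## V. Theoretical Analysis

Section V-A proves two lemmas, from which Section V-B derives the exact privacy of one round. Section V-C recovers formula (2) in restricted settings, and Section V-D treats all rounds.

### A. Two Lemmas

Let $\Phi$ be the standard normal distribution function. For $m>0$, put

$$H_\epsilon(m)=\Phi\Big(\frac m2-\frac\epsilon m\Big)-e^\epsilon\,\Phi\Big(-\frac m2-\frac\epsilon m\Big).$$

**Lemma 1** (Gaussian mechanism [4]–[6]). *Let $Z=(Z_1,\dots,Z_R)$ and $Z'=(Z'_1,\dots,Z'_R)$. Suppose that, given preceding terms $z$, the $r$-th terms have laws $N(a_r(z),I)$ and $N(a'_r(z),I)$, where $\|a_r(z)-a_r'(z)\|\le m_r$ for constants $m_r>0$. Let $m^2=\sum_r m_r^2$. Then*

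$$\mathcal E_\epsilon(Z,Z')\le H_\epsilon(m),$$

*with equality if all the norm bounds are equalities. Moreover,*

$$m^2\le\frac{\epsilon^2}{2\ln(1/\delta)+\epsilon}\quad\Longrightarrow\quad H_\epsilon(m)\le\delta.\tag{4}$$

*Proof.* Append to the $r$-th term a coordinate with fresh standard Gaussian noise, whose mean is $(m_r^2-\|a_r-a'_r\|^2)^{1/2}$ in $Z$ and $0$ in $Z'$. Deleting these coordinates is post-processing, so it suffices to treat the case of equality.

With $g_r=a_r-a'_r$, the logarithm of the ratio of the two densities is

$$\Lambda=\sum_r\langle g_r,z_r-a_r\rangle+\frac{m^2}2=\sum_r\langle g_r,z_r-a'_r\rangle-\frac{m^2}2 .$$

Under $Z$, the $r$-th term of the first sum is $N(0,m_r^2)$ given the past. Hence $\Lambda(Z)\sim N(m^2/2,m^2)$. Likewise, the second sum gives $\Lambda(Z')\sim N(-m^2/2,m^2)$. The supremum defining $\mathcal E_\epsilon$ is attained where the first density exceeds $e^\epsilon$ times the second, that is, at $O=\{\Lambda>\epsilon\}$. Its value is therefore $H_\epsilon(m)$.

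Under the hypothesis of (4), the number $\tau=\epsilon/m-m/2$ is positive and $\tau^2\ge\epsilon^2/m^2-\epsilon\ge2\ln(1/\delta)$. Thus $H_\epsilon(m)\le\Phi(-\tau)\le e^{-\tau^2/2}\le\delta$. □

The second lemma shows that gradient descent can preserve a statistic of the noisy data through any number of steps.

**Lemma 2.** *Let $G,\mu>0$ and $0<\eta<1/\mu$. Fix a unit vector $v\in\mathbb R^p$ and $b\in[0,1]$, and set $q(1)=1$, $q(-1)=-b$. There is an admissible loss such that, for all $d$, $T$ and $\theta_0$, the first coordinate of $\theta_T$ is a strictly increasing function of*

$$u=\frac1d\sum_{j=1}^d q(y_j)\tanh\langle v,x_j+w_j\rangle.$$

*This function does not depend on the data.*

*Proof.* Write $s$ for the first coordinate of $\theta$. Put $a=\frac12\min\{G,\,1/\eta-\mu\}$ and $f(x,y)=q(y)\tanh\langle v,x\rangle$, and define

$$\ell(x,\theta,y)=\frac{\mu+a}{2}\|\theta\|^2-a\,f(x,y)\tanh s.\tag{5}$$

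Since $|f(x,y)-f(x',y')|\le\|x-x'\|+|y-y'|$ and $2a\le G$, Assumption 1 holds. Since $|f|\le1$ and $|\tanh''|\le1$, the Hessian in $\theta$ has eigenvalues in $[\mu,\mu+2a]$. So Assumption 2 holds.

The first coordinate of (1) is $s_{t+1}=F(s_t,u)$, where

$$F(s,u)=\big(1-\eta(\mu+a)\big)s+\eta a\,u\tanh's .$$

For $|u|\le1$ we have $\partial_sF\ge1-\eta(\mu+2a)\ge0$ and $\partial_uF>0$. By induction, $s_t$ is strictly increasing in $u$ for every $t\ge1$. □

The loss (5) is also $(1/\eta)$-smooth, and its gradients at two records differ by at most $G$. Hence neither the smoothness assumption of [1] nor the sensitivity bound in [1, eq. (26)] would exclude it.

### B. Exact Privacy of One Training Round

**Theorem 1.** *Fix $d\ge2$, $T\ge1$, $\theta_0$, positive numbers $G,\mu,\sigma,\epsilon$, and $0<\eta<1/\mu$. Let $\delta^\ast$ be the supremum of $\mathcal E_\epsilon(\theta_T(D),\theta_T(D'))$ over admissible losses and the indicated pairs of datasets.*

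*(a) For shared noise and feature neighbors, $\delta^\ast=1$.*

*(b) For either kind of noise and all neighbors, $\delta^\ast=1$.*

*(c) For independent noise and feature neighbors, $\delta^\ast=H_\epsilon(\Delta/\sigma)$.*

*Each supremum is attained. The upper bound in (c) holds for any step size and without Assumptions 1 and 2.*

*Proof.* For the upper bound in (c), fix the labels. Then $\theta_T$ is a function of $((x_j+w_j)/\sigma)_{j\le d}$. This Gaussian vector has identity covariance, and changing one feature moves its mean by at most $\Delta/\sigma$. Lemma 1 with $R=1$ and post-processing give the bound.

For the lower bounds, choose $x,x'\in\mathcal X$ and a unit vector $v$ with $x'-x=\Delta v$. Let

$$D=\big((x,1),(x,-1),\dots,(x,-1)\big).$$

Obtain $D'$ by replacing the first record with $(x',1)$, and $D''$ by replacing it with $(x,-1)$. For the loss of Lemma 2, $u$ can be recovered from $\theta_T$. It therefore suffices to distinguish the datasets using $u$.

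(a) Take $b=1/(d-1)$. For every value $w$ of the shared noise, $u=0$ on $D$. On $D'$,

$$u=\frac1d\big(\tanh(\langle v,x+w\rangle+\Delta)-\tanh\langle v,x+w\rangle\big)>0.$$

(b) Take $b=0$. Then $u=0$ on $D''$, whereas $u\ne0$ almost surely on $D$.

(c) Take $b=0$. On both $D$ and $D'$, the value $u$ determines $\langle v,x_1+w_1\rangle/\sigma$. This is a Gaussian variable of unit variance whose two means differ by exactly $\Delta/\sigma$. The equality case of Lemma 1 completes the proof. □

**Consequences for the Claim:** Parts (a) and (b) hold for every $\sigma$. They refute the Claim even if $c$ may depend on every parameter. They also hold for every $\epsilon$, so with one client and one round they refute the multi-round guarantee [1, Theorem 2].

In case (c), $H_\epsilon(m)\to1$ as $m\to\infty$. Thus $(\epsilon,\delta)$-feature privacy requires $\sigma\ge\Delta/M$ for some finite $M=M(\epsilon,\delta)$. The loss that forces this does not depend on $d$, whereas (2) tends to zero as $d$ grows. So the Claim fails under this reading as well, unless the "constant" $c$ grows at least like $d^2$.

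**The corrected calibration:** By (c) and (4), independent noise with

$$\sigma^2=\frac{\Delta^2\,\big(2\ln(1/\delta)+\epsilon\big)}{\epsilon^2}\tag{6}$$

makes $\theta_T$ $(\epsilon,\delta)$-feature-private, for every $\epsilon>0$ and every $T$. The necessary and sufficient condition over admissible losses is $H_\epsilon(\Delta/\sigma)\le\delta$.

### C. Two Settings Where the Original Formula Holds

The first setting keeps the update of [1] and restricts the loss. It includes mean estimation, $\ell=\frac12\|\theta-x\|^2$. The second changes the update so that the Gaussian law and the bound on $B$ asserted in [1] hold by construction. Neither needs Assumptions 1 and 2.

**Theorem 2.** *Let $G,\mu>0$ and $0<\epsilon\le\ln(1/\delta)$, and let $\sigma$ be given by (2).*

*(a) Suppose $\nabla_\theta\ell(x,\theta,y)=h(\theta,y)+A(\theta)x$ for a matrix $A(\theta)$. Then (1) with shared noise is $(\epsilon,\delta)$-feature-private for $c=3\Delta^2\sqrt\mu/G^2$.*

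*(b) Suppose that, at each $\theta$, the gradients at any two records differ in norm by at most $2G$. Let $\kappa>0$ and $B\ge\kappa\sqrt\mu\,(d-1)/d$ be independent of the data. Replace (1) by*

$$\theta_{t+1}=\theta_t-\eta\Big(\frac1d\sum_{j=1}^d\nabla_\theta\ell(x_j,\theta_t,y_j)+\sqrt B\,\zeta_t\Big),$$

*with independent $\zeta_t\sim N(0,\sigma^2I)$. Then $(\theta_1,\dots,\theta_T)$ is $(\epsilon,\delta)$-private for $c=12/\kappa$.*

*Proof.* In (a), with the labels fixed, every step depends on the features and the noise only through $\frac1d\sum_jx_j+w$. Lemma 1 applies with $R=1$ and $m^2=\Delta^2/(d^2\sigma^2)$.

In (b), the vectors $(\theta_t-\theta_{t+1})/(\eta\sqrt B\sigma)$ determine the iterates. Given the past, each is Gaussian with identity covariance, and changing one record moves its mean by at most $2G/(d\sqrt B\sigma)$. Lemma 1 applies with $R=T$ and $m^2=4G^2T/(d^2B\sigma^2)$.

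In both cases, substituting (2) gives $m^2\le\epsilon^2/(3\ln(1/\delta))$. Since $\epsilon\le\ln(1/\delta)$, (4) applies. □

Some restriction on $\epsilon$ is needed. Even for the plain Gaussian mechanism, the scaling $\sigma\propto1/\epsilon$ fails as $\epsilon\to\infty$ [5].

### D. Privacy of All Training Rounds

RPFL has one further leak. In [1, Algorithm 1, lines 8–9], each client uploads its exact average loss on the clean data. For the loss (5) with $s\ne0$, this number distinguishes $D$ from $D'$ with certainty. It enters the allocation problem [1, eq. (19)] only as an additive constant, so the message can be dropped without changing the allocation.

**Theorem 3.** *Run RPFL for $K$ rounds without this message. In round $k$, let client $i$ use fresh independent noise at a level $\sigma_{i,k}$ fixed in advance. For every $\epsilon>0$, the full transcript is $(\epsilon,H_\epsilon(m))$-feature-private for client $i$, where*

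$$m^2=\Delta^2\sum_{k=1}^K\sigma_{i,k}^{-2}.$$

*In particular, suppose $\sigma_{i,k}^2=3\Delta^2\ln(1/\delta)/\epsilon_{i,k}^2$ and $\hat\epsilon:=\sqrt K\max_{i,k}\epsilon_{i,k}\le\ln(1/\delta)$. Then the transcript is $(\hat\epsilon,\delta)$-feature-private for every client.*

*Proof.* Condition on all randomness except the noise added to the differing feature. The transcript is then a function of the $K$ noisy copies of that feature. Apply Lemma 1 with $m_k=\Delta/\sigma_{i,k}$, and average over the remaining randomness. For the last statement, $m^2\le\hat\epsilon^2/(3\ln(1/\delta))$, so (4) applies. □

## VI. Conclusion

The main privacy theorem of [1] is false as stated. Under its hypotheses, shared noise gives no worst-case guarantee, and noise on the features does not protect the labels. With independent noise and public labels, one round has exactly the worst-case privacy of a Gaussian mechanism on one record, and (6) is a valid calibration. The original formula holds in the two settings of Theorem 2, and the $\sqrt K$ growth over rounds holds after the repairs in Theorem 3. We have not examined the convergence theorem or the experiments of [1].

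## References

[1] S. Shi, C. Hu, D. Wang, Y. Zhu, and Z. Han, "Distributionally robust federated learning for differentially private data," in *Proc. of IEEE ICDCS'22*, 2022.

[2] K. Fukuchi, Q. K. Tran, and J. Sakuma, "Differentially private empirical risk minimization with input perturbation," in *Proc. of DS'17*, 2017.

[3] Y. Kang, Y. Liu, B. Niu, X. Tong, L. Zhang, and W. Wang, "Input perturbation: A new paradigm between central and local differential privacy," arXiv:2002.08570, 2020.

[4] C. Dwork and G. N. Rothblum, "Concentrated differential privacy," arXiv:1603.01887, 2016.

[5] B. Balle and Y.-X. Wang, "Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising," in *Proc. of ICML'18*, 2018.

[6] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," arXiv:1905.02383, 2019.

[7] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang, "Deep learning with differential privacy," in *Proc. of ACM CCS'16*, 2016.

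[8] A. Watkins and R. Arora, "Differential privacy of gradient descent on perturbed objectives," arXiv:2610.02716, 2026.

[9] M. Nasr, S. Song, A. Thakurta, N. Papernot, and N. Carlini, "Adversary instantiation: Lower bounds for differentially private machine learning," in *Proc. of IEEE S&P'21*, 2021.
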